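# The Exact Step-Size Range of Two Kinds of Prediction-Correction Methods with Any Number of Predictors for Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study prediction-correction methods that take $m\ge2$ successive projection steps of constant size $\beta$ before correcting the current point. Let $q_m$ be the least modulus of a complex number $\zeta$ with $\operatorname{Re}\sum_{j=1}^m(1-\zeta)^{-j}\le0$. We replace the normal vector at the last predictor by an explicit average of the normal vectors at all predictors. Then the forward-backward and the extra-gradient corrector each converge on every solvable pseudomonotone $L$-Lipschitz problem over a closed convex set if and only if $\beta L<q_m$. Here $q_2=\sqrt{4\sqrt2-5}$ and $mq_m\to2.8329\ldots$. No other choice of weights gives a larger range. With the last normal vector alone, as in the existing two-predictor methods, no constant step size works on all such problems.

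**Keywords:** extra-gradient method, forward-backward splitting method, multiple predictors, pseudomonotone, variational inequality

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$. The variational inequality problem asks for $x^*\in\Omega$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in\Omega. \tag{1.1}$$

The extra-gradient method of Korpelevich [6] computes one predictor $x_1=P_\Omega[x-\beta F(x)]$ and then corrects $x$. He, Yuan and Zhang [5] compared two correctors with an adaptive step length. For monotone $L$-Lipschitz $F$, both converge when $\beta L<1$.

Bnouhachem et al. [1] added a second predictor $x_2=P_\Omega[x_1-\beta F(x_1)]$. Buranakorn, Farajzadeh and Plubtieng [2] combined it with both correctors for pseudomonotone $F$:
$$x^+_{FB}=P_\Omega[x-\gamma\alpha g],\qquad x^+_{EG}=P_\Omega[x-\gamma\alpha\beta F(x_2)],$$
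$$g=(x_1-x_2)-\beta(F(x_1)-F(x_2)),\qquad \alpha=\langle x-x_2,g\rangle/\|g\|^2 .$$
To keep $\alpha$ positive, they choose $\beta$ by a line search with two criteria.

Zykina and Melen'chuk [9] analysed a two-step extra-gradient method with a fixed corrector step. Fan, Li and Chen [4] studied longer chains of predictors for unconstrained problems, in order to weaken the Minty condition. To our knowledge, these works do not determine how far a chain of projection steps may go.

We therefore ask: *for which step sizes does the $m$-th predictor always give a valid correction of the starting point?* The answer is the number
$$q_m=\min\{|\zeta|:\ \operatorname{Re}R_m(\zeta)\le0\},\qquad R_m(\zeta)=\sum_{j=1}^m(1-\zeta)^{-j}. \tag{1.2}$$
For linear $F$ without constraints, this is a consequence of von Neumann's inequality [7]. Our main result is that neither nonlinearity nor constraints lower the threshold. For every $m\ge2$ we prove the following.

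- If $F$ is $L$-Lipschitz and $\beta L<q_m$, then $\langle F(x_m),x_0-x_m\rangle>0$ for every starting point $x_0\in\Omega$ that is not a solution (Theorem 3.6). No monotonicity is needed.
- With a suitably averaged direction $g$, both correctors converge on all solvable pseudomonotone $L$-Lipschitz problems exactly when $\beta L<q_m$ (Theorem 3.7). No line search is needed.
- With the direction used in [2], no constant step size has this property (Example 2).

The proof adds up valid quadratic inequalities with nonnegative multipliers, as in performance estimation [3], and uses the classical ground-state (Picone) substitution. The new part is the construction of the multipliers for all $m$ from one discrete logarithmic spiral. We do not claim that more predictors make the methods faster.

## 2 Preliminaries

**Definition 2.1.** $F$ is *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for all $x,y\in\Omega$.

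In that case every solution $x^*$ satisfies $\langle F(x),x-x^*\rangle\ge0$ on $\Omega$. We use three standard facts, for $p\in\Omega$ and $u\in\mathbb R^n$:

- $\langle u-P_\Omega u,\,P_\Omega u-p\rangle\ge0$;
- $\|P_\Omega u-p\|^2\le\|u-p\|^2-\|u-P_\Omega u\|^2$;
- $p$ solves (1.1) if and only if $p=P_\Omega[p-\beta F(p)]$.

Fix $m\ge2$ and write $q=q_m$. Put $\theta_0=\pi/(m+1)$. At the point with $1-\zeta=e^{-\mathrm i\theta_0}\cos\theta_0$, pairing the terms $j$ and $m+1-j$ gives $\operatorname{Re}R_m<0$. Hence $q<\sin\theta_0$. Since $R_m>0$ on $(-1,1)$, the minimum in (1.2) is attained at some $\zeta=\zeta_1+\mathrm i\zeta_2$ with $\zeta_2>0$. Fix this $\zeta$ and set
$$w=\frac1{1-\zeta}=\rho e^{\mathrm i\theta},\qquad z_j=w^j=c_j+\mathrm is_j,\qquad Y_j=c_j-1,$$
$$S_j=z_1+\dots+z_j=X_j+\mathrm iV_j,\qquad H=V_m,\qquad \Pi_j=js_{m+1}-V_j .$$
Then $0<(m+1)\theta<\pi$, so $s_1,\dots,s_{m+1}>0$. The following identities are used throughout:
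$$z_j=1+\zeta S_j,\quad z_j-z_{j-1}=\zeta z_j,\quad z_{j+1}=w+(w-1)S_j,\quad S_{i+j}=S_j+z_jS_i. \tag{2.1}$$
Let $\omega_j=\arg S_j$, and write $u\times v=\operatorname{Im}(\bar uv)$ for complex $u,v$. **Whenever $j$ and $k$ occur together, $k=m+1-j$.**

**Lemma 2.2.**

1. $X_m=0$ and $H=ms_{m+1}$. Also $X_j>0$ for $0<j<m$.
2. $s_1<s_{m+1}<s_m$, and $\Pi_j>0$ for $0<j<m$.
3. $\zeta_1>1/m$ and $0<Y_1<1/m$. In particular $\rho>1$.
4. $\omega_j-j\theta/2$ increases for $1\le j\le m$. In particular $\omega_j\ge(j+1)\theta/2$.
5. $Y_j<0$ for $m/2+1\le j\le m$.

*Proof.* (1) On the circle of radius $q$, $\operatorname{Re}R_m$ has minimum $0$, attained at $\zeta$. So $X_m=0$, and $\zeta R_m'(\zeta)=mz_{m+1}-S_m$ is real. The angles $\omega_j$ increase to $\omega_m=\pi/2$.

(2) The sequence $s_1,\dots,s_{m+1}$ is strictly log-concave, and $s_{m+1}$ is the mean of $s_1,\dots,s_m$. This forces $s_1<s_{m+1}<s_m$. The increments $s_{m+1}-s_j$ of $\Pi_j$ therefore change sign once, from positive to negative, and $\Pi_0=\Pi_m=0$.

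(3) By (2.1), $s_m=\zeta_1H$ and $s_{m+1}=s_1+Y_1H$. Now use (1) and (2).

(4) We have $S_j=2\zeta^{-1}w^{j/2}\sinh(\frac j2\log w)$. The argument of the last factor has tangent $\tan(j\theta/2)/\tanh(\frac j2\log\rho)$, which increases with $j$. Also $\omega_1=\theta$.

(5) Let $\chi=\arg(w-1)=\arg\zeta+\theta$. By (4), $\arg(z_j-1)\ge\chi+(j-1)\theta/2\ge\chi+m\theta/4$. It suffices to show that this exceeds $\pi/2$. Since $s_{m+1}<s_m$, we have $\chi+m\theta>\pi$, which settles the case $m\theta\le2\pi/3$. Otherwise (3) gives $\tan\chi=s_1/Y_1>m\tan\theta>\sqrt3$, so $\chi+m\theta/4>\pi/3+\pi/6$. ∎

For $0<j<m$ define
$$\ell_j=\frac{X_{m-j}}{X_j},\qquad \Theta_j=\frac{\operatorname{Im}(S_jS_{m-j})}{HX_j}=\frac{V_{m-j}+\ell_jV_j}{H},$$
and put $\Theta_0=1$, $\Theta_m=\ell_m=0$.

**Lemma 2.3.**

1. $\Theta_0>\Theta_1>\dots>\Theta_m$. The sequences $\ell_j$ and $\ell_j-\Theta_j$ are nonincreasing for $1\le j\le m$.
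2. $\rho^{2j}\ell_j$ increases for $0<j<m$.

*Proof.* (1) Clearly $\Theta_{m-1}>0$, and $\Theta_1=(H-s_1)/(Hc_1)<1$. For complex $A,B$ put $A'=w(1+A)$ and $B'=w(1+B)$. Then
$$\begin{aligned}\operatorname{Re}A'\operatorname{Im}(AB')-\operatorname{Re}A\operatorname{Im}(A'B)={}&\rho^2\big[\zeta_1(|A|^2+\operatorname{Re}A)\operatorname{Im}B-\zeta_2\operatorname{Re}A\operatorname{Re}B\big]\\&+\operatorname{Im}(wA)\operatorname{Re}\big(A'(1+B)-AB\big).\end{aligned}$$
Both sides are real-affine in $B$, so this is checked at $B=0,1,\mathrm i$, using $\rho^2\zeta_1=\rho^2-c_1$ and $\rho^2\zeta_2=s_1$.

For $2\le j\le m-1$ take $A=S_{j-1}$ and $B=S_{k-1}$. Then $A'=S_j$, $B'=S_k$ and $A'(1+B)-AB=S_m$, so the last term vanishes. Thus $\Theta_{j-1}-\Theta_j$ has the sign of
$$\zeta_1\Big(1+\frac{|S_{j-1}|^2}{X_{j-1}}\Big)\tan\omega_{k-1}-\zeta_2. \tag{2.2}$$
Projecting $S_i$ onto the direction $e^{\mathrm i(i+1)\theta/2}$ gives $|S_i|\ge\sin(i\theta/2)/\sin(\theta/2)$. With Lemma 2.2(4), for $0<i<m$,
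$$\frac{|S_i|^2}{X_i}=\frac{|S_i|}{\cos\omega_i}\ge\frac{\tan(i\theta/2)}{\sin(\theta/2)}\ge i,\qquad \tan\omega_{k-1}\ge\frac k2\tan\theta .$$
Since $\zeta_2=(1-\zeta_1)\tan\theta$ and $jk\ge2(m-1)$, the quantity (2.2) is at least $(m\zeta_1-1)\tan\theta>0$.

The other assertions follow from $\ell_j=\Theta_j/\Theta_{m-j}$ and $\ell_j-\Theta_j=\ell_j(1-\Theta_{m-j})$, valid for $0<j<m$.

(2) The number $Z=(\mathrm iH-S_j)\bar S_j=z_jS_{m-j}\bar S_j$ has imaginary part $HX_j$ and argument $\psi_j=j\theta+\omega_{m-j}-\omega_j\in(0,\pi)$. By Lemma 2.2(4), $\psi_j$ decreases. Moreover
$$\rho^{2j}X_{m-j}=\operatorname{Re}\big((\mathrm iH-S_j)\bar z_j\big)=-X_j+\operatorname{Re}(\bar\zeta Z).$$
Hence $\rho^{2j}\ell_j=-1+H\zeta_2+H\zeta_1\cot\psi_j$, which increases. ∎

## 3 Main Results

Define weights
$$\lambda_i=\Theta_{m-i}-\Theta_{m-i+1},\qquad 1\le i\le m. \tag{3.1}$$
They are positive, sum to one, and depend only on $m$.

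**Algorithm 3.1.**

*Step 1.* Choose $\beta>0$, $\gamma\in(0,2)$, a point $x\in\Omega$, and one of the two correctors in Step 4.

*Step 2 (prediction).* Put $x_0=x$ and write $f_i=\beta F(x_i)$. For $i=1,\dots,m$ compute
$$x_i=P_\Omega[x_{i-1}-f_{i-1}],\qquad \eta_i=x_{i-1}-f_{i-1}-x_i .$$
If $x_1=x_0$, stop.

*Step 3.* Compute
$$g=f_m+\sum_{i=1}^m\lambda_i\eta_i,\qquad \sigma=\langle f_m,x_0-x_m\rangle+\sum_{i=1}^m\lambda_i\langle\eta_i,x_0-x_i\rangle .$$
Put $\alpha=\sigma/\|g\|^2$, or $\alpha=0$ if $g=0$.

*Step 4 (correction).* Replace $x$ by
$$x^+_{FB}=P_\Omega[x-\gamma\alpha g]\qquad\text{or}\qquad x^+_{EG}=P_\Omega[x-\gamma\alpha f_m],$$
and return to Step 2.

**Remark 3.2.** Each $\eta_i$ is normal to $\Omega$ at $x_i$:
$$\langle\eta_i,x_i-p\rangle\ge0\qquad\forall p\in\Omega. \tag{3.2}$$
For $m=2$, replacing (3.1) by the weights $(0,1)$ gives the updates of [2]. Our weights are $(2-\sqrt2,\sqrt2-1)$; see Example 1. They require no extra projection or evaluation of $F$.

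We first construct multipliers for the Lipschitz inequalities. Put
$$K_j=S_{j-1}\times z_j=X_{j-1}s_j-V_{j-1}c_j=\sum_{i=1}^{j-1}\rho^{2i}s_{j-i}\ \ge\ \rho^2V_{j-1}. \tag{3.3}$$
Then $(z_{j-1}-1)\times(z_j-1)=q^2K_j$. Set $a_1=a_{m+1}=0$, and define $a_j>0$ for $2\le j\le m$ by $2q^2a_jK_j=\Pi_k$. This relation also holds for $j=1$ and $j=m+1$.

**Lemma 3.3.** There are $b_1,\dots,b_m>0$ such that
$$a_j(z_j-z_{j-1})-a_{j+1}(z_{j+1}-z_j)+b_j(z_j-1)=-\tfrac12\bar z_k,\qquad 1\le j\le m. \tag{3.4}$$
Moreover, $2q^2a_j\le\ell_j$ for $2\le j\le m-1$.

*Proof.* Applying $(z_j-1)\times{}$ to (3.4) removes $b_j$ and leaves $\Pi_k-\Pi_{k-1}=s_{m+1}-s_k$, which is true. So (3.4) holds with a unique real $b_j$.

Put $A_j=a_js_1\rho^{2j-2}$. Cross products of (3.4) with $z_j$ and with $z_j-z_{j-1}$ give
$$A_j-A_{j+1}+b_js_j=\tfrac12s_{m+1},\qquad q^2(A_{j+1}+b_jK_j)=\tfrac12(s_m-s_{m+1}). \tag{3.5}$$
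The first equation gives $b_1>0$. For $j\ge2$ the two equations give
$$b_j(K_j+s_j)=b_{j-1}K_{j-1}+\tfrac12s_{m+1},$$
so all $b_j$ are positive.

Next, $\ell_1=-c_m/c_1$ and $c_1(s_m-s_{m+1})+c_ms_1=-Y_1s_{m+1}<0$. Thus $s_m-s_{m+1}<\ell_1s_1$. The second equation in (3.5) at index $j-1$, together with Lemma 2.3(2), gives $2q^2a_j\le\ell_1\rho^{2-2j}\le\ell_j$. ∎

The next lemma is the reason that constraints do not lower the threshold. For $1\le j\le m$ put
$$D_j=s_jX_k-\Pi_k,\qquad D_j'=s_jX_{k-1}-\Pi_{k-1},$$
and put $D_{m+1}=0$. Then $D_1=D_m'=0$. Since $s_{m+1}=s_jc_k+c_js_k$,
$$D_j-D_j'=-s_kY_j,\qquad D_j'-D_{j+1}=(s_j-s_{j+1})X_{k-1}. \tag{3.6}$$

**Lemma 3.4.** For $2\le j\le m-1$,
$$2q^2a_jX_{j-1}X_j+\frac{D_jD_j'}{s_js_k}\le X_jX_k+X_{j-1}X_{k-1}. \tag{3.7}$$

*Proof.* **Case $j\le k$.** Here $c_j>0$, so $K_j\le X_{j-1}s_j$. Lemmas 3.3 and 2.3 give $\Pi_k\le\ell_{j-1}X_{j-1}s_j=s_jX_k$. Hence
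$$0\le D_j\le s_jX_k,\qquad D_j'\le s_jX_{k-1},\qquad 2q^2a_jX_{j-1}X_j\le X_{j-1}X_{k-1}.$$
It remains to prove $s_j/X_j\le s_k/X_{k-1}$.

The ratio $s_i/X_i=\zeta_2+\zeta_1\tan\omega_i$ increases for $0<i<m$. If $c_k\ge0$, then $X_{k-1}\le X_k$ and we are done.

Otherwise let $p$ be the last index in $[j,k-1]$ with $c_p\ge0$. Then $X_{k-1}\le X_p$, $V_{k-1}\ge V_p$ and $s_{p+1}=c_1s_p+s_1c_p\ge s_p$. By (2.1), $s_{i+1}/X_i=s_1+(s_1+Y_1V_i)/X_i$. Therefore
$$\frac{s_k}{X_{k-1}}\ge\frac{s_{p+1}}{X_p}\ge\frac{s_p}{X_p}\ge\frac{s_j}{X_j}.$$

**Case $j>k$.** By Lemma 2.2(5), $Y_i<0$ for $j\le i\le m$. With $\mu=1+\rho^{-2}$, we prove
$$D_j\ge0,\qquad D_j'\le\mu X_js_k,\qquad X_{j-1}s_j\le\mu K_j. \tag{3.8}$$

*First inequality.* If $s_j<s_{j-1}$, then $s_j>s_{j+1}>\dots>s_{m+1}$ by log-concavity, and (3.6) gives $D_j\ge D_{m+1}=0$. If $s_j\ge s_{j-1}$, sum the real parts of (3.4) from $j$ to $m$. This gives $X_k\ge2a_j(Y_{j-1}-Y_j)$. Since $\Pi_k=2a_j(Y_{j-1}s_j-Y_js_{j-1})$, we obtain
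$$D_j\ge-2a_jY_j(s_j-s_{j-1})\ge0 .$$

*Second inequality.* Let $i+l=m$ with $i,l\ge1$. From $\operatorname{Re}(S_i+S_l+\zeta S_iS_l)=0$ and $c_i=1+\zeta_1X_i-\zeta_2V_i$ we get
$$c_lX_i+c_iX_l=\zeta_1(X_iX_l+V_iV_l)\ge0 .$$
Since $s_{l+1}-s_l=s_1c_l+Y_1s_l$, it follows that
$$E_l:=(s_{l+1}-s_l)X_i+(s_{i+1}-s_i)X_l\ge0 .$$
The numbers $\Phi_l=s_lX_{m-l}-s_{m+1-l}X_l$ satisfy $\Phi_m=0$ and $\Phi_l-\Phi_{l+1}=s_{m+1}-E_l$. Hence $\Phi_j\le(k-1)s_{m+1}$, that is,
$$D_j'\le X_js_k+V_{k-1}.$$
Now $c_k>0$. Also $\ell_j\le1$, because $\ell_j\le\ell_{m-j}=1/\ell_j$. So (3.3) gives $\rho^2V_{k-1}\le K_k\le X_{k-1}s_k\le X_js_k$, as required.

*Third inequality.* Since $c_j<1$, we have $X_{j-1}s_j=K_j+c_jV_{j-1}\le\mu K_j$.

By (3.8), the left side of (3.7) is at most
$$\mu X_j\frac{\Pi_k}{s_j}+\mu X_j\frac{D_j}{s_j}=\mu X_jX_k .$$
Finally, $\rho^{-2}X_jX_k\le X_{j-1}X_{k-1}$ by Lemma 2.3(2). ∎

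For vectors $y_0,\dots,y_m$ and $G_0,\dots,G_m$, write $\Delta y_j=y_j-y_{j-1}$ and define
$$\Lambda(y)=\sum_{j=2}^ma_j\|\Delta y_j\|^2+\sum_{j=1}^mb_j\|y_j-y_0\|^2,$$
$$\xi_0=y_0-y_m,\qquad \xi_j=\ell_j(y_j-y_0)-\Theta_j(y_m-y_0)\quad(1\le j\le m),$$
$$Q(y,G)=\langle G_0,y_m-y_0\rangle+\sum_{j=1}^m\langle\Delta y_j-G_j,\Delta\xi_j\rangle+\Lambda(G)-q^2\Lambda(y).$$

**Lemma 3.5.** The quadratic form $Q$ is positive semidefinite.

*Proof.* Since $Q$ is a sum over coordinates, we may take all variables to be real scalars. Adding a constant to $y$ does not change $Q$. Neither does adding a constant to $G$, because $\sum_j\Delta\xi_j=y_m-y_0$.

Evaluate the partial derivatives of $Q$ at the complex point $(y,G)=(S,z)$. There $\Delta y_j=G_j$, $\xi_j=\bar S_{m-j}$ and $\Delta\xi_j=-\bar z_k$. By (3.4), for $1\le j\le m$,
$$\frac{\partial Q}{\partial G_j}=\bar z_k-\bar z_k=0,\qquad \frac{\partial Q}{\partial y_j}=-\bar z_k+\bar z_{k-1}+\frac{q^2}{\zeta}\bar z_k=0 .$$
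The derivatives with $j=0$ vanish by translation invariance. Hence the real vectors $(V,s)$ and $(X,Y)$ lie in the kernel of $Q$.

Subtracting constants and a multiple of $(V,s)$, we may assume $y_0=y_m=G_0=0$. Write $G_j=s_ju_j$ for $1\le j\le m$ and $y_j=X_jh_j$ for $0<j<m$. Then $\xi_j=X_{m-j}h_j$. Below, $h_0$ and $h_m$ occur only with zero coefficients. The imaginary part of (3.4) gives the ground-state identity
$$\Lambda(G)=\sum_{j=2}^ma_js_{j-1}s_j(\Delta u_j)^2+\frac12\sum_{j=1}^ms_js_ku_j^2 .$$
Completing squares, we obtain
$$\begin{aligned}Q={}&\sum_{j=2}^ma_js_{j-1}s_j\Big(\Delta u_j+\frac{q^2K_j}{s_{j-1}s_j}h_{j-1}\Big)^2\\&+\frac12\sum_{j=1}^ms_js_k\Big(u_j+\frac{D_jh_{j-1}-D_j'h_j}{s_js_k}\Big)^2+T(h),\end{aligned}$$
where $T$ is a tridiagonal quadratic form in $h_1,\dots,h_{m-1}$. The coefficient of $h_{j-1}h_j$ in $T$ is
$$-(X_jX_k+X_{j-1}X_{k-1})+2q^2a_jX_{j-1}X_j+\frac{D_jD_j'}{s_js_k}=:-2\kappa_j,$$
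and $\kappa_j\ge0$ by Lemma 3.4.

The kernel vector $(X,Y)$ corresponds to $h_j=1$ and $u_j=Y_j/s_j$. All the displayed squares vanish there, by (3.6) and $q^2K_j=Y_{j-1}s_j-Y_js_{j-1}$. So $(1,\dots,1)$ lies in the kernel of $T$. Consequently
$$T(h)=\sum_{j=2}^{m-1}\kappa_j(h_j-h_{j-1})^2\ge0 . \qquad∎$$

We can now prove the separation inequality. Put $C_m=\min\{b_1,a_2,\dots,a_m\}>0$.

**Theorem 3.6.** Let $m\ge2$, let $F$ be $L$-Lipschitz on the closed convex set $\Omega$, and let $\beta L\le q_m$. For every $x_0\in\Omega$, the quantities in Algorithm 3.1 satisfy
$$\beta\langle F(x_m),x_0-x_m\rangle\ \ge\ \sigma\ \ge\ C_m(q_m^2-\beta^2L^2)\sum_{i=1}^m\|x_{i-1}-x_i\|^2 .$$

*Proof.* The first inequality follows from (3.2). For the second, reverse the chain by putting $y_j=x_{m-j}$ and $G_j=f_{m-j}$. Then $\Delta y_j-G_j=\eta_k$ is normal to $\Omega$ at $y_{j-1}$, and $\lambda_k=\Theta_{j-1}-\Theta_j$. We have
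$$-\Delta\xi_j=\lambda_k(y_{j-1}-y_m)+\ell_j(y_{j-1}-y_j)+\big[(\ell_{j-1}-\Theta_{j-1})-(\ell_j-\Theta_j)\big](y_{j-1}-y_0),$$
with the last term omitted when $j=1$. All coefficients are nonnegative by Lemma 2.3. Thus (3.2) gives
$$\langle\eta_k,\Delta\xi_j\rangle\le\lambda_k\langle\eta_k,x_0-x_k\rangle .$$
Summing over $j$, and using Lemma 3.5 and $\Lambda(G)\le\beta^2L^2\Lambda(y)$, we get
$$\sigma\ge Q(y,G)+q^2\Lambda(y)-\Lambda(G)\ge(q^2-\beta^2L^2)\Lambda(y).$$
Finally, $\Lambda(y)\ge C_m\sum_j\|\Delta y_j\|^2$. ∎

**Theorem 3.7.** Fix $m\ge2$, $\beta,L>0$, $\gamma\in(0,2)$ and either corrector.

1. Suppose $\beta L<q_m$, $F$ is pseudomonotone and $L$-Lipschitz on $\Omega$, and (1.1) has a solution. Then, from every starting point in $\Omega$, Algorithm 3.1 stops at a solution or converges to one.
2. Suppose $\beta L\ge q_m$. Then there is a strongly monotone, $L$-Lipschitz linear map on $\Omega=\mathbb R^2$ for which the algorithm never leaves its starting point, whatever weights replace (3.1).

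*Proof.* (1) Let $x=x_0$ be a non-solution and put $\mathcal E=\sum_i\|x_{i-1}-x_i\|^2>0$. Theorem 3.6 gives $\sigma\ge C\mathcal E$ with $C=C_m(q_m^2-\beta^2L^2)>0$. Since $g=\sum_i\lambda_i(x_{i-1}-x_i+f_m-f_{i-1})$ and $\beta L<1$, we have $\|g\|^2\le4m\mathcal E$.

By (3.2), for every $p\in\Omega$,
$$\langle g,x-p\rangle\ge\sigma+\langle f_m,x_m-p\rangle. \tag{3.9}$$
Let $x^*$ be a solution. Pseudomonotonicity gives $\langle f_m,x_m-x^*\rangle\ge0$. So $\langle g,x-x^*\rangle\ge\sigma>0$, and in particular $g\ne0$. With $\tau=\gamma\alpha$,
$$\|x^+_{FB}-x^*\|^2\le\|x-x^*\|^2-2\tau\sigma+\tau^2\|g\|^2 .$$
For $x^+=x^+_{EG}$, the projection inequality and (3.9) with $p=x^+$ give
$$\begin{aligned}\|x^+-x^*\|^2&\le\|x-x^*\|^2-\|x-x^+\|^2+2\tau\langle f_m,x_m-x^+\rangle\\&\le\|x-x^*\|^2-\|x-x^+\|^2+2\tau\langle g,x-x^+\rangle-2\tau\sigma\\&\le\|x-x^*\|^2-2\tau\sigma+\tau^2\|g\|^2 .\end{aligned}$$
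Thus both correctors satisfy
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{\gamma(2-\gamma)C^2}{4m}\,\|x-P_\Omega[x-\beta F(x)]\|^2 .$$
If the algorithm does not stop, its iterates are bounded and their residuals tend to zero. So some cluster point is a solution. The distance to that solution is nonincreasing, and the whole sequence converges to it.

(2) Identify $\mathbb R^2$ with $\mathbb C$ and take $F(x)=\zeta x/\beta$. Its Lipschitz constant is $q_m/\beta\le L$, and it is strongly monotone because $\zeta_1>0$. Its only solution is $0$. All $\eta_i$ vanish and $x_0-x_m=S_mf_m$. Hence $\sigma=X_m|f_m|^2=0$ and $x^+=x$ for every $x\neq0$. ∎

## 4 Numerical examples

**Example 1 (the thresholds).** For $m=2$, the equation $X_2=0$ reads $\rho^{-1}=-\cos2\theta/\cos\theta$. It gives
$$|\zeta|^2=8\cos^2\theta+\cos^{-2}\theta-5,$$
which is least at $\cos^2\theta=1/\sqrt8$. Therefore
$$q_2=\sqrt{4\sqrt2-5},\qquad c_1=\frac{1+\sqrt2}2,\qquad \lambda_1=\Theta_1=\frac2{1+2c_1}=2-\sqrt2 .$$
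Table 1 lists approximate values, which are not used in any proof.

**Table 1:** Thresholds and weights

| $m$ | $q_m$ | $mq_m$ | $(\lambda_1,\dots,\lambda_m)$ |
|---|---|---|---|
| 2 | 0.810 | 1.62 | (0.59, 0.41) |
| 3 | 0.643 | 1.93 | (0.52, 0.20, 0.28) |
| 4 | 0.529 | 2.12 | (0.48, 0.13, 0.17, 0.22) |

As $m\to\infty$, $R_m(z/m)/m\to(e^z-1)/z$ locally uniformly. Let $r_*\le\pi$ be the least modulus at which this limit has nonpositive real part. By the open mapping theorem, the real part is negative at points arbitrarily close to a minimizer. Hence $mq_m\to r_*$.

At a minimizer, $e^z=1+\mathrm ihz$ with real $h\ne0$, and stationarity on the circle says that $e^z-\mathrm ih$ is real. So $\operatorname{Re}z=1$, and
$$r_*=\sqrt{1+b^2}=2.8329\ldots,$$
where $b$ is the least positive root of $\cos b+b\sin b=1/e$. This constant is known in function theory as the radius of starlikeness of $e^z-1$.

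Taking $\Omega=\mathbb R^n$, $\beta=t/m$ and $m\to\infty$ in Theorem 3.6 gives a consequence for differential equations. Along any solution of $\dot x=-F(x)$ with $F$ $L$-Lipschitz, the distance $\|x(t)-x(0)\|$ is nondecreasing on $[0,r_*/L]$. This may be compared with Yorke's lower bound $2\pi/L$ on periods [8].

**Example 2 (the last normal vector is not enough).** Take any $m\ge2$ and $\beta,L>0$, and use the weights $(0,\dots,0,1)$. Choose $\varepsilon\in(0,1)$ with $\sqrt2\,\varepsilon\le\beta L$, put $\delta=1-\varepsilon$, and let
$$\Omega=\{(u,v):u\ge0\},\qquad \beta F(u,v)=\big(1+\varepsilon(u-v),\ \varepsilon(u+v)\big).$$
This map is strongly monotone and $L$-Lipschitz, and the solution is $(0,0)$.

From $x_0=(1,v)$ with $v<0$, the predictors are $x_i=(0,v_i)$, where $v_i=\delta^{i-1}(\delta v-\varepsilon)<0$. Therefore
$$g=\varepsilon v_{m-1}(\varepsilon,\delta),\qquad \sigma=\varepsilon v_{m-1}\big[\varepsilon(1+\delta^m)+\delta(1-\delta^m)v\big].$$
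The bracket vanishes for one negative $v$. From that point neither corrector moves, however small $\beta L$ is.

**Example 3 (the line search of [2]).** Let $\Omega=\mathbb R^2$, $F(u,v)=(u,v/2)$, and start at $(1,1)$. Run Algorithm 3.1 of [2] with its experimental parameters $\beta_0=1$, $m_1=0.9$, $m_2=0.3$, relaxation factor $\gamma=1.8$, and the step length from its formula (3.19).

At a point $(1,v)$ the predictors are $(0,v/2)$ and $(0,v/4)$. The first criterion holds with ratio $1/2$, and the left side of the second is zero. The step size therefore stays equal to $1$. Both correctors give $(1,(1-3\gamma/4)v)$, so the iterates converge to $(1,0)$, which is not a solution.

Thus the convergence theorem of [2] needs an additional hypothesis, and we have not used it. In this example the line search accepts $\beta L=1>q_2$.
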